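# Entanglement of Unitary Deep Recurrent Networks in the Thermodynamic Limit via Random Walks on Groups

Claude

*Autonomous unpublished manuscript*

Deep Recurrent Arithmetic Circuits (RACs) extend matrix product states by re-using information, and are known to support a logarithmic correction to the area law. We ask what entanglement they have in the thermodynamic limit, where the weights and an interval of $\ell$ sites are held fixed while the chain length $N$ tends to infinity. We first exhibit a two-layer RAC with seven hidden channels that obeys a volume law in this limit. At finite $N$ the law extends to $\ell$ of order $\log N$, the largest range possible for any RAC of fixed size. We then study autoregressively normalized RACs with unitary memory, of any depth. If every memory transition always has positive probability, then for almost every initial state the limiting entanglement entropy equals, up to $O(\log\ell)$, the entropy of a walk on a group attached to the network. We prove that this group is virtually nilpotent or contains a non-abelian free subgroup. When the transition probabilities do not depend on the memory, the entropy is therefore either $O(\log\ell)$ or linear in $\ell$. When they may vanish, intermediate laws appear: for every rational $\alpha\in(0,1)$, a two-layer network gives the first $\ell$ sites the limiting entropy $\ell^{\alpha+o(1)}$.

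*Introduction.–* A single tensor defines a Matrix Product State (MPS) on chains of every length, and its entanglement stays bounded as the chain grows [1]. Levine, Sharir, Cohen and Shashua [2] identified a shallow RAC with an MPS. They observed that a deep RAC does something that no tensor contraction can do, which is to duplicate a hidden vector. Building on [3], they proved a lower bound on the resulting entanglement of the last $\ell$ sites. At fixed width this bound is logarithmic in $\ell$, and they reported numerical evidence for the same bound at other positions.

A deep RAC also defines a state on chains of every length, so one can ask which entanglement laws it obeys when $N\to\infty$ at fixed weights. To our knowledge this question has not been studied. Volume-law constructions such as those of [2, 4] use a number of parameters that grows with the system. General upper bounds count monomials [5, 6], and for a fixed RAC this method gives $O(\log N)$, which says nothing in the limit. Random recurrent wave functions with conventional activations have been examined numerically [7].

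In this paper we show that a fixed two-layer RAC can obey a volume law in the limit. For a class of normalized networks with unitary memory, we then express the limiting entanglement through a group, assuming positive transition probabilities and a generic initial state. This yields a dichotomy when the transition probabilities are constant. Finally, we obtain every rational power law for the first $\ell$ sites by letting these probabilities vanish.

Three earlier ideas are close to ours. Qian and Wang [8], following computational mechanics [9], bound the entanglement of a cut from above by the entropy of the classes of equivalent prefixes. Our formula shows that a related bound for intervals is attained up to a logarithm. Gopalakrishnan [10] generates highly entangled states with an unbounded stack, whereas our memory is a fixed number of complex coordinates. Labelling spin configurations by group elements is also the basis of the constrained dynamics in [11].

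*Information re-use as cloning.–* On a configuration $s_1,\dots,s_N\in[M]$, an RAC of depth $L$ computes

$$h^k_t=(W^{H,k}h^k_{t-1})\odot(W^{I,k}h^{k-1}_t),\qquad h^0_t=e_{s_t},\qquad \psi_N(s_1,\dots,s_N)=W^Oh^L_N. \tag{1}$$

Here $\odot$ is the entrywise product and $e_s$ is a standard basis vector. The weights and initial vectors $h^k_0$ are complex and independent of $N$. Throughout, $A$ is an interval of $\ell\ge2$ sites with $n$ sites to its right. Its normalized reduced state is $\rho_A$, with von Neumann entropy $S(A)$. The thermodynamic limit is $N\to\infty$ with $A$ fixed.

Every fixed RAC obeys $S(A)=O(\log N)$, and $S(A)=O(\log\ell)$ when $n=0$ (claim 1 in the supplementary material). The logarithm of [2] is thus the right order at the end of the chain. Elsewhere it can be exceeded by far.

Let each site carry a letter $x=\pm1$ and a qutrit, so that $M=6$. For a unit vector $v$, put $b(v)=(1\oplus v)/\sqrt2$. Define matrices in $SU(2)$ by

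$$U_x=\begin{pmatrix}1+2ix&0\\0&1-2ix\end{pmatrix}W,\qquad W=\frac15\begin{pmatrix}1&2\\-2&1\end{pmatrix}.$$

Starting from any unit vector $v_0\in\mathbb C^2$, set

$$|\psi_N\rangle=2^{-N/2}\sum_{x_1,\dots,x_N}\ \bigotimes_{t=1}^N|x_t\rangle|b(v_{t-1})\rangle,\qquad v_t=U_{x_t}v_{t-1}. \tag{2}$$

The network keeps its hidden vector and also leaves a copy of it on every site.

**Theorem 1** *(proof in supplementary material) The state (2) is computed by an RAC with six channels in the first layer, one in the second, and weights in $\mathbb Q(i)$. For every interval $A$ and every integer $1\le j\le\ell$ such that $n\ge12j\cdot25^j$,*

$$S(A)\ge(j-1)\log2.$$

In the thermodynamic limit we may take $j=\ell$, which gives a volume law. For large finite $N$, every interval in the left half of the chain has $S(A)=\Theta(\min\{\ell,\log N\})$, matching the general upper bound. The mechanism is that the many copies emitted to the right of $A$ determine the hidden vector precisely enough to reveal the letters inside $A$.

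*Entanglement via random walks on groups.–* We now extend (2) to arbitrary depth. Ref. [2] suggests building normalization into the architecture. We do so in the autoregressive manner of [12, 13], with norm-preserving recurrences as in [14]. Below, "polynomial" means polynomial in complex coordinates and their conjugates.

The memory $\xi=(\xi^1,\dots,\xi^m)$ lies in a product $X$ of complex unit spheres. Each symbol $s$ acts on it by a *transition*

$$g_s:\ \xi^k\longmapsto C^k_s(\xi^1,\dots,\xi^{k-1})\,\xi^k\qquad(k=1,\dots,m), \tag{3}$$

where the matrices $C^k_s$ are polynomial and unitary everywhere on $X$. A *readout* is a list of polynomials $\phi_s$ with $\sum_s|\phi_s|^2=1$ on $X$. Given an initial state $\xi_0$, we obtain the normalized wave function

$$\psi_N(s_1,\dots,s_N)=\prod_{t=1}^N\phi_{s_t}(\xi_{t-1}),\qquad \xi_t=g_{s_t}\xi_{t-1}. \tag{4}$$

We call this a *unitary RAC*. It is an instance of (1) with depth $m+1$, and depth two suffices if the matrices $C^k_s$ are constant (claim 2).

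Under the Born distribution $|\psi_N|^2$, a transition $g$ occurs from memory state $\xi$ with probability

$$\pi(g\,|\,\xi)=\sum_{s:\,g_s=g}|\phi_s(\xi)|^2.$$

The network is *non-degenerate* if $\pi(g_s|\xi)>0$ for all $s$ and $\xi$. It is *homogeneous* if, in addition, $\pi(g|\xi)=\mu(g)$ does not depend on $\xi$. The individual amplitudes may still depend on $\xi$, as they do in the homogeneous network (2).

Let $G$ be the group generated by the transitions. Call the functions $|\phi_s|^2\circ\gamma$, with $\gamma\in G$, the *observables*. The elements $\kappa\in G$ satisfying $f\circ\kappa=f$ for every observable $f$ form a normal subgroup $K$. The *group of the network* is

$$\Gamma=G/K.$$

Let $\gamma_A\in\Gamma$ be the ordered product of the transitions on the sites of $A$. Its Born distribution does not depend on $N$, and we write $H(\gamma_A)$ for its Shannon entropy. "Almost every" refers to the uniform measure on $X$.

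**Theorem 2** *(proof in supplementary material) For every unitary RAC there is a constant $C$, depending only on the transitions and the readout, with the following properties.*

*(i) For all $\xi_0$, $N$ and $A$, we have $S(A)\le H(\gamma_A)+C\log\ell$.*

*(ii) Suppose that the network is non-degenerate. For almost every $\xi_0$ and every $A$, each limit point of $\rho_A$ as $N\to\infty$ has the form*

$$\bigoplus_{\gamma\in\Gamma}\mathbb P(\gamma_A=\gamma)\,\omega_\gamma, \tag{5}$$

*where the $\omega_\gamma$ are density matrices of rank at most $\ell^C$. Its entropy therefore lies between $H(\gamma_A)$ and $H(\gamma_A)+C\log\ell$.*

Eq. (5) gives the same two-sided estimate for every Rényi entropy. Moreover, the distribution of $\gamma_A$ does not involve the phases of the readout. Under the hypotheses of (ii), these phases change the limiting entropy by at most $O(\log\ell)$.

*Entanglement scaling of unitary networks.–* For a homogeneous network, $\gamma_A$ is a random walk with law $\mu^{*\ell}$. Its entropy per step tends to the Avez entropy [15],

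$$h=\lim_{\ell\to\infty}H(\mu^{*\ell})/\ell.$$

On general groups, and even on solvable ones, random walk entropy can grow like a fractional power of $\ell$. The next theorem excludes such groups. Recall that a group is virtually nilpotent if it has a nilpotent subgroup of finite index.

**Theorem 3** *(proof in supplementary material) For a unitary RAC of any depth, exactly one of the following holds.*

*(a) $\Gamma$ is virtually nilpotent. Then $S(A)=O(\log\ell)$, uniformly in $\xi_0$, $N$ and the position of $A$.*

*(b) $\Gamma$ contains a non-abelian free subgroup. If the network is non-degenerate, then for almost every $\xi_0$ all limit points of $\rho_A$ have rank $e^{\Omega(\ell)}$. If it is homogeneous, they have entropy $h\ell+o(\ell)$ with $h>0$. Both estimates are uniform in the position of $A$.*

This determines the maximal entanglement supported by a given unitary memory, when the readout and the local dimension may be chosen freely. If $G$ is virtually nilpotent, every readout gives $O(\log\ell)$. Otherwise, attach to each transition the symbols with amplitudes $c(1\pm z)$ and $c(1\pm iz)$, where $z$ runs over all memory coordinates and $c$ is a normalizing constant. This network is homogeneous, and its observables determine $\xi$. Hence $\Gamma=G$, and the network obeys a volume law for almost every $\xi_0$.

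Some hypothesis on the transition probabilities is needed in (b). If the probability of moving vanishes somewhere on $X$, the memory is delayed near that place, as in Bouchaud's trap model [16].

**Theorem 4** *(proof in supplementary material) For every rational $\alpha\in(0,1)$ there is a degenerate unitary RAC of depth two such that, for almost every $\xi_0$,*

$$\lim_{N\to\infty}S(\{1,\dots,\ell\})=\ell^{\alpha+o(1)}\qquad(\ell\to\infty).$$

*Discussion.–* The thermodynamic limit reverses the comparison between the two architectures of [2]. An overlapping convolutional circuit of fixed depth, width and kernel size, followed by global pooling, is a bounded sum of products of local factors. It therefore obeys an area law. A recurrent circuit of fixed size can obey a volume law, because the number of copies that it makes of a hidden vector grows with $N$.

This entanglement is shared with distant parts of the chain. By claim 1, seeing a volume law on $\ell$ sites requires a chain exponentially long in $\ell$.

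Two questions remain open. For non-degenerate networks that are not homogeneous, we prove the dichotomy for the Schmidt rank but not for the entropy. We also do not classify RACs outside the unitary class.

---

[1] M. Fannes, B. Nachtergaele and R. F. Werner, "Finitely correlated states on quantum spin chains," Commun. Math. Phys. **144**, 443 (1992).

[2] Y. Levine, O. Sharir, N. Cohen and A. Shashua, "Bridging many-body quantum physics and deep learning via tensor networks," arXiv:1803.09780; revised as "Quantum entanglement in deep learning architectures," Phys. Rev. Lett. **122**, 065301 (2019).

[3] Y. Levine, O. Sharir and A. Shashua, "Benefits of depth for long-term memory of recurrent networks," arXiv:1710.09431.

[4] D.-L. Deng, X. Li and S. Das Sarma, "Quantum entanglement in neural network states," Phys. Rev. X **7**, 021021 (2017).

[5] N. Paul, "Bound on entanglement in neural quantum states," Phys. Rev. Lett. **136**, 120403 (2026).

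[6] T. Wang, N. Paul and L. Fu, "Entangling power of neural networks," arXiv:2608.05293.

[7] A. Jreissaty, H. Zhang, J. C. Quijano, J. Carrasquilla and R. Wiersema, "Entanglement and optimization within autoregressive neural quantum states," arXiv:2509.12365.

[8] D. Qian and J. Wang, "Memory requirements and learning horizons in autoregressive neural quantum states," arXiv:2612.36616.

[9] J. P. Crutchfield and K. Young, "Inferring statistical complexity," Phys. Rev. Lett. **63**, 105 (1989).

[10] S. Gopalakrishnan, "Push-down automata as sequential generators of highly entangled states," arXiv:2305.04951.

[11] S. Balasubramanian, S. Gopalakrishnan, A. Khudorozhkov and E. Lake, "Glassy word problems: ultraslow relaxation, Hilbert space jamming, and computational complexity," arXiv:2312.04562.

[12] O. Sharir, Y. Levine, N. Wies, G. Carleo and A. Shashua, "Deep autoregressive models for the efficient variational simulation of many-body quantum systems," Phys. Rev. Lett. **124**, 020503 (2020).

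[13] M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko and J. Carrasquilla, "Recurrent neural network wave functions," Phys. Rev. Research **2**, 023358 (2020).

[14] M. Arjovsky, A. Shah and Y. Bengio, "Unitary evolution recurrent neural networks," ICML (2016).

[15] A. Avez, "Entropie des groupes de type fini," C. R. Acad. Sci. Paris **275**, 1363 (1972).

[16] J.-P. Bouchaud, "Weak ergodicity breaking and aging in disordered systems," J. Phys. I France **2**, 1705 (1992).

[17] A. Lubotzky, R. Phillips and P. Sarnak, "Hecke operators and distributing points on the sphere," parts I and II, Comm. Pure Appl. Math. **39**, S149 (1986) and **40**, 401 (1987).

[18] P. Samuel, "À propos du théorème des unités," Bull. Sci. Math. **90**, 89 (1966).

[19] R. Ellis, "Distal transformation groups," Pacific J. Math. **8**, 401 (1958).

[20] J. Tits, "Free subgroups in linear groups," J. Algebra **20**, 250 (1972).

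[21] M. Gromov, "Groups of polynomial growth and expanding maps," Publ. Math. IHÉS **53**, 53 (1981).

[22] H. Kesten, "Full Banach mean values on countable groups," Math. Scand. **7**, 146 (1959).

## SUPPLEMENTARY MATERIAL

For a word $w=s_1\cdots s_n$, put $g_w=g_{s_n}\cdots g_{s_1}$, and let $\phi(w|\xi)$ be the product (4) started at $\xi$. The next $n$ sites are then in the unit vector

$$|F_n(\xi)\rangle=\sum_{|w|=n}\phi(w|\xi)|w\rangle.$$

Conditioned on the symbols to the left of $A$, which leave the memory at some $\xi$, the remaining state is

$$\sum_{|w|=\ell}\phi(w|\xi)\,|w\rangle\otimes|F_n(g_w\xi)\rangle. \tag{6}$$

Thus $\rho_A$ is a finite mixture of reduced states of (6), with weights independent of $N$.

### A. Recurrent Networks and the Volume Law

**Claim 1** *For a fixed RAC with $\psi_N\ne0$, we have $S(A)=O(\log N)$. If $n=0$, then $S(A)=O(\log\ell)$.*

*Proof.* We count monomials as in [5, 6]. Consider a cut with $r$ sites to its right, and fix the symbols on those sites. By induction on $k$, the vector $h^k_t$ at any time after the cut has degree at most $(r+1)^{k-1}$ in the hidden values at the cut. Expanding the output in these finitely many variables bounds the Schmidt rank by a polynomial in $r$. An interval is bounded by at most two cuts, so subadditivity completes the proof. □

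**Claim 2** *Every unitary RAC has the form (1) with $L=m+1$. If all $C^k_s$ are constant, $L=2$ suffices.*

*Proof.* Let $z^k(\xi)$ list the monomials of degree at most $D_k$ in $\xi^k$ and its conjugate. For $k\le m$, set

$$h^k_t=h^{k-1}_t\otimes z^k(\xi_{t-1}).$$

Choose $D_m,\dots,D_1$ sufficiently large, in this order. By (3), $z^k(\xi_{t-1})$ is then a linear function of $h^k_{t-1}$, and $\phi_{s_t}(\xi_{t-1})$ is a linear function of $h^m_t$. A tensor product is an entrywise product of vectors with repeated entries, so these layers have the form (1). A final one-channel layer, started at $1$, accumulates the product (4). The other layers are initialized using $s_0=1$ and $\xi_{-1}=g_1^{-1}\xi_0$. If the matrices are constant, we treat the whole memory as one vector. □

We also need an overlap estimate. Suppose that the memory is a unit vector $v$ and the transitions are constant unitaries. Suppose further that each site contains a tensor factor $b(v)$ whose value does not affect the transition. We have

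$$|\langle b(v')|b(v)\rangle|^2=\tfrac14|1+\langle v',v\rangle|^2\le1-\tfrac14\|v-v'\|^2.$$

Transitions preserve $\|v-v'\|$. Removing one site at a time, and applying Cauchy–Schwarz to its other factors, gives

$$|\langle F_n(v')|F_n(v)\rangle|^2\le\exp\big(-n\|v-v'\|^2/4\big). \tag{7}$$

*Proof (of theorem 1).* Write the first layer as $(c,v,u)\in\mathbb C\oplus\mathbb C^2\oplus\mathbb C^3$, started at $(1,v_0,0)$. For a symbol $(x,y)$ with $y\in[3]$, set

$$W^{H,1}(c,v,u)=(c,\ Wv,\ c\oplus v),\qquad W^{I,1}e_{(x,y)}=\big(1,\ (1+2ix,1-2ix),\ e_y\big).$$

Let $W^{I,2}$ return half the sum of the entries of $u$, and let $W^{H,2}=W^O=h^2_0=1$. This network computes (2).

The $U_x$ are built from the quaternions of norm five used in [17]. We check directly that distinct words of equal length give distinct products. Under the ring map $\mathbb Z[i]\to\mathbb F_5$ with $i\mapsto2$,

$$5U_{+1}\mapsto\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}1&2\end{pmatrix},\qquad 5U_{-1}\mapsto\begin{pmatrix}2\\0\end{pmatrix}\begin{pmatrix}1&2\end{pmatrix}.$$

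The row $(1\ \ 2)$ annihilates neither column. Every product therefore has a nonzero reduction, whose column space identifies the leftmost factor. Cancelling that factor and repeating recovers the word.

Let $U\ne U'$ be products of length $j$. They lie in $SU(2)$, so $U-U'$ is a scalar multiple of a unitary. Its entries lie in $5^{-j}\mathbb Z[i]$. Hence $\|Uv-U'v\|\ge5^{-j}$ for every unit vector $v$.

Now condition on the symbols to the left of $A$, leaving memory $v$. For $\mathbf x\in\{\pm1\}^\ell$ write $U_{\mathbf x}=U_{x_\ell}\cdots U_{x_1}$. The conditional reduced state has purity

$$4^{-\ell}\sum_{\mathbf x,\mathbf x'}|\langle F_n(U_{\mathbf x'}v)|F_n(U_{\mathbf x}v)\rangle|^2.$$

Fix $\mathbf x'$ and all but the first $j$ letters of $\mathbf x$. The resulting $2^j$ points $U_{\mathbf x}v$ are $5^{-j}$-separated, so at most one is at distance less than $5^{-j}/2$ from $U_{\mathbf x'}v$. By (7), the purity is at most

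$$2^{-j}+\exp\Big(-\frac{n}{16\cdot25^j}\Big)\le2^{1-j}.$$

Purity is convex, so the same bound holds for $\rho_A$. Finally, $S(A)\ge-\log\operatorname{tr}\rho_A^2$. □

### B. Counting Units

Theorems 2 and 3 both use a quantitative form of the unit theorem for finitely generated rings (cf. [18]). Let $\mathcal R$ be an integral domain of characteristic zero with a fixed finite list of ring generators. An element has *size at most $T$* if it is an integer polynomial in the generators, of degree at most $T$, whose coefficients have absolute values summing to at most $e^T$.

**Claim 3** *Fix $r\ge1$ and a finite extension $E$ of the fraction field of $\mathcal R$. Consider the $u\in E^\times$ such that $u$ and $u^{-1}$ are each a root of a monic polynomial of degree $r$ with coefficients of size at most $T$. Their number is bounded by a polynomial in $T$.*

*Proof.* Let $\mathcal R'$ be the integral closure of $\mathcal R\otimes\mathbb Q$ in $E$. Normalizing in $E$ the projective closure of $\operatorname{Spec}(\mathcal R\otimes\mathbb Q)$ gives a normal projective variety that contains $\operatorname{Spec}\mathcal R'$ as an open set. Each $u$ is a unit of $\mathcal R'$, so its divisor is supported on the finitely many prime divisors outside this open set.

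Along each such divisor, the coefficients have order at least $-O(T)$. The same then holds for the roots $u$ and $u^{-1}$. Thus only polynomially many divisors of $u$ occur. Two elements with the same divisor differ by a factor in the field of constants, which is a number field contained in $\mathcal R'$.

Let $\iota$ be reduction modulo a fixed maximal ideal of $\mathcal R'$. Its image is a number field, and it is injective on the field of constants. Therefore $u$ is determined by its divisor together with $\iota(u)$.

Let $\Sigma$ consist of the archimedean places of the image and the finitely many places at which the image of some generator is not integral. Then $\iota(u)$ is a $\Sigma$-unit. The two monic equations bound the logarithms of its absolute values at the places in $\Sigma$ by $O(T)$ in modulus. By Dirichlet's theorem, the logarithmic map on $\Sigma$-units has finite kernel and its image is a lattice. So $\iota(u)$ also takes polynomially many values. □

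The polynomial functions on $X$ form an integral domain $\mathcal O$, because $X$ is a connected analytic manifold. We apply claim 3 to subrings of its fraction field. Their generators are the coordinates, the coefficients of the maps $g_s^{\pm1}$, finitely many further elements specified below, and all their conjugates.

Inverse transitions also have the form (3). After $\ell$ transitions or inverses, $\xi^k$ has been multiplied by $\ell$ matrices whose entries are fixed polynomials in the lower vectors. By induction on $k$, its coordinates have size $O(\ell^k)$. Hence:

(∗) *For a fixed polynomial $f$ with coefficients in $\mathcal R$, the degree and size of $f\circ\gamma$ are bounded by a polynomial in the word length of $\gamma\in G$.*

We will also use that every field between $\mathbb C$ and the fraction field of $\mathcal O$ is finitely generated over $\mathbb C$.

### C. The Reduced State in the Thermodynamic Limit

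*Proof (of theorem 2).* We first bound the support of $\rho_A$. Let $K^+\subseteq K$ be the normal subgroup of $G$ that fixes all the functions $\phi_s\circ\gamma$. Choose finitely many nonzero functions $f_i$ of this form that generate the same field as all of them. The coset $\kappa K^+$ is determined by the tuple $(f_i\circ\kappa)_i$.

For $\kappa\in K$ we have $|f_i\circ\kappa|^2=|f_i|^2$, and so

$$(f_i\circ\kappa)^{-1}=\overline{f_i\circ\kappa}\,\big/\,|f_i|^2.$$

Adjoin the coefficients of the $f_i$ and the elements $1/|f_i|^2$ to $\mathcal R$. By (∗) and claim 3 with $r=1$, the elements of $K$ of length at most $2\ell$ meet polynomially many cosets of $K^+$. Among products of $\ell$ transitions, each class modulo $K$ therefore splits into polynomially many classes modulo $K^+$.

The vector $F_n(g_w\xi)$ depends on $w$ only through $g_wK^+$. By (6), $\rho_A$ is supported in the span of the vectors

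$$\chi_c(\xi)=\sum_{|w|=\ell,\ g_w\in c}\phi(w|\xi)|w\rangle,\qquad c\in G/K^+,\quad\xi\in X.$$

By (∗), each $\chi_c$ has degree polynomial in $\ell$, in a fixed number of variables. Its values thus span a space of polynomial dimension.

For $\gamma\in\Gamma$, let $V_\gamma$ be the sum of these spaces over the classes $c$ above $\gamma$. Then $\dim V_\gamma\le\ell^C$. Different $V_\gamma$ involve disjoint sets of words, so they are orthogonal, and $\rho_A$ gives $V_\gamma$ the weight $\mathbb P(\gamma_A=\gamma)$. Deleting the off-diagonal blocks cannot decrease the entropy. This proves (i).

For (ii) it remains to show that the off-diagonal blocks tend to zero. If $\gamma,\gamma'\in G$ differ modulo $K$, some observable $f$ satisfies $f\circ\gamma\ne f\circ\gamma'$. A nonzero polynomial vanishes only on a null set, and $G$ is countable. Thus, for almost every $\xi_0$, all such pairs $(\gamma\xi_0,\gamma'\xi_0)$ are separated by an observable. By (6), it suffices to prove

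$$\langle F_n(\xi')|F_n(\xi)\rangle\to0\quad\text{whenever an observable separates }\xi\text{ from }\xi'. \tag{8}$$

Let $Z\subseteq X\times X$ consist of the pairs $(\eta,\eta')$ with $|\phi_s(g_w\eta)|^2=|\phi_s(g_w\eta')|^2$ for all $s$ and all words $w$, including the empty word. This is a real algebraic set, and $g_sZ\subseteq Z$. The decreasing chain of algebraic sets $g_s^jZ$ stabilizes, so $g_sZ=Z$. Hence $Z$ is $G$-invariant, and a pair $(\xi,\xi')$ as in (8) lies outside it.

Let $Y$ be the closure of the $G$-orbit of $(\xi,\xi')$. If two memory states first differ in component $k$, then (3) preserves their distance in that component. The action on $X$ is therefore distal, meaning that distinct points never come arbitrarily close. The diagonal action on $X\times X$ is distal too. By Ellis's theorem [19], an orbit closure of a distal action on a compact space has no proper nonempty closed invariant subset. Consequently $Y\cap Z=\varnothing$.

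The modulus of the overlap in (8) is at most $B_n(\xi,\xi')$, where

$$B_n(\eta,\eta')=\sum_{|w|=n}|\phi(w|\eta)|\,|\phi(w|\eta')|\le1.$$

These functions are continuous and non-increasing in $n$. Suppose that $B_n(\eta,\eta')=1$ for all $n$. Then the two Born distributions agree, and so do their conditional distributions after any word of positive probability. By non-degeneracy, every product of transitions is realized by such a word. Hence $(\eta,\eta')\in Z$.

By compactness, some $n_0$ therefore satisfies $\theta:=\max_YB_{n_0}<1$. Since $Y$ is invariant, splitting off the first $n_0$ symbols gives

$$\max_YB_{n+n_0}\le\theta\max_YB_n.$$

This proves (8). □

### D. The Alternative for the Group of a Network

We use three classical results.

* A linear group in characteristic zero, not necessarily finitely generated, is virtually solvable or contains a non-abelian free subgroup [20].
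* A virtually solvable linear group has a finite-index subgroup that is triangular over a finite extension of the field (Lie–Kolchin–Mal'cev).
* A finitely generated group of polynomial growth is virtually nilpotent [21].

The group $\Gamma$ is given only as a quotient of a nonlinear group, so we first construct linear pieces for it.

*Proof (of theorem 3).* Let $\mathcal O_k$ be the polynomial functions of $\xi^1,\dots,\xi^k$. Let $\mathcal P_k\subseteq\mathcal O_k$ be those fixed by $K$, and let $G_k$ be the subgroup of $G$ fixing every element of $\mathcal P_k$. Since $K$ is normal, each $\mathcal P_k$ is $G$-invariant and each $G_k$ is normal. The observables lie in $\mathcal P_m$, so

$$G=G_0\supseteq G_1\supseteq\dots\supseteq G_m=K.$$

*Step 1: each $G_k/G_{k+1}$ is linear.* Let $V$ consist of the elements of $\mathcal P_{k+1}$ of degree at most $D$ in $\xi^{k+1}$ and its conjugate. Choose $D$ so that $V$ generates the fraction field of $\mathcal P_{k+1}$. By (3), $V$ is $G$-invariant. Define

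$$\langle f,f'\rangle=\int\bar ff'\,d\xi^{k+1}\ \in\mathcal O_k,$$

using the uniform probability measure on that sphere. Unitarity gives $\langle f\circ\gamma,f'\circ\gamma\rangle=\langle f,f'\rangle\circ\gamma$. In particular, this form takes values in $\mathcal P_k$ on $V$.

The space $V$ lies in a free $\mathcal O_k$-module of finite rank. Choose a maximal family $f_1,\dots,f_r\in V$ that is linearly independent over the fraction field of $\mathcal O_k$. Its Gram matrix $\Delta=(\langle f_i,f_j\rangle)$ is positive definite on a dense open set. Every $f\in V$ can be written as

$$f=\sum_jc_jf_j,\qquad (c_j)_j=\Delta^{-1}(\langle f_i,f\rangle)_i.$$

The coefficients lie in $\mathcal P_k[1/\det\Delta]$, so $G_k$ fixes them. An element $\gamma\in G_k$ thus acts linearly, by $f\mapsto f\circ\gamma^{-1}$, with matrix

$$T_\gamma=\Delta^{-1}\big(\langle f_i,f_j\circ\gamma^{-1}\rangle\big)_{ij}. \tag{9}$$

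We have $T_\gamma=I$ exactly when $\gamma$ fixes $V$, that is, when $\gamma\in G_{k+1}$.

This representation has two further properties. First, $T_\gamma^\dagger\Delta T_\gamma=\Delta$, so $T_\gamma$ is diagonalizable at every point where $\Delta$ is positive definite. A unipotent $T_\gamma$ is therefore the identity.

Second, adjoin to $\mathcal R$ the coefficients of the $f_i$, the integrals of the finitely many monomials of degree at most $2D$, and $1/\det\Delta$. By (9) and (∗), the entries of $T_\gamma$ lie in $\mathcal R$ and have size polynomial in the word length of $\gamma$ in $G$.

*Step 2: without free subgroups, the growth is polynomial.* Suppose that $\Gamma$ has no non-abelian free subgroup. Free subgroups lift along surjections, so $G_k/G_{k+1}$ has none either. It thus has a finite-index subgroup that is triangular over a finite extension $E$ of the fraction field of $\mathcal R$. As there are no nontrivial unipotents, an element of this subgroup is determined by its diagonal entries.

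These entries and their inverses are roots of the characteristic polynomials of $T_\gamma$ and $T_{\gamma^{-1}}$. By claim 3, they take polynomially many values on elements of length $O(\ell)$. Multiplying by one of finitely many coset representatives moves any element of $G_k$ into the triangular subgroup, and changes its length by $O(1)$. Hence the number $a_k(\ell)$ of cosets of $G_{k+1}$ met by elements of $G_k$ of length at most $\ell$ is polynomially bounded.

Let $b_k(\ell)$ count the cosets of $G_k$ met by elements of $G$ of length at most $\ell$. Then

$$b_0(\ell)=1,\qquad b_{k+1}(\ell)\le b_k(\ell)\,a_k(2\ell).$$

So $\Gamma$ has polynomial growth and is virtually nilpotent. In particular $H(\gamma_A)=O(\log\ell)$, and theorem 2(i) gives (a). A virtually nilpotent group has no non-abelian free subgroup, so the two cases are exclusive.

*Step 3: a free subgroup forces linear entropy.* Suppose that $\Gamma$ contains a non-abelian free subgroup, and let $\mu$ give positive weight to every transition. We recall the standard argument behind Kesten's criterion [22], which does not need $\mu$ to be symmetric.

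If convolution by $\mu$ on $\ell^2(\Gamma)$ had spectral radius one, it would have approximate unit eigenvectors $u_j$ for some $z$ with $|z|=1$. By uniform convexity, $\|gu_j-zu_j\|\to0$ for every transition $g$. The vectors $|u_j|$ would be almost invariant, making $\Gamma$ amenable. This is impossible in the presence of a free subgroup. Therefore

$$\max_\gamma\mu^{*\ell}(\gamma)\le C'\theta^\ell\quad\text{for some }\theta<1, \tag{10}$$

and $h>0$.

In a non-degenerate network, $\gamma_A$ has the same support as $\mu^{*\ell}$, which is exponentially large by (10). In a homogeneous network the transitions are independent with law $\mu$, so $H(\gamma_A)=H(\mu^{*\ell})=h\ell+o(\ell)$. Theorem 2(ii) now gives (b). □

### E. Power Laws

Let $\mathcal S\subset SU(2)$ consist of the six matrices $(I\pm2i\sigma)/\sqrt5$, where $\sigma$ is a Pauli matrix. By [17], they generate a free group of rank three, and averaging over them has norm $\sqrt5/3$ on mean-zero $L^2$ functions on the Bloch sphere.

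*Proof (of theorem 4).* Write $\alpha=d/q$ with positive integers $d<q$. The memory consists of $d$ unit vectors $\xi^i\in\mathbb C^2$. Put $v=(\xi^1\oplus\dots\oplus\xi^d)/\sqrt d$. A symbol is a triple $(x,y,y')\in\mathcal S^d\times[2d]^q\times[2d+1]$, with amplitude

$$\phi_{(x,y,y')}=6^{-d/2}\,(v^{\otimes q})_y\ b(v)_{y'}.$$

If all entries of $y$ are odd, the transition applies $x$ componentwise, and we call this a *move*. Otherwise the transition is the identity. By claim 2 the network has depth two. The probability of a move is

$$\lambda(\xi)=\Big(\frac1d\sum_{i=1}^d|\langle e_1,\xi^i\rangle|^2\Big)^q.$$

Under the uniform measure $\nu$ on $X$, the $d$ summands are independent and uniform on $[0,1]$. Hence

$$\nu(\lambda\le\varepsilon)=\Theta(\varepsilon^\alpha)\qquad(0<\varepsilon\le1). \tag{11}$$

Take $A=\{1,\dots,\ell\}$ and group the words in (6) by the memory state $\xi_\ell$ that they produce. Different groups are orthogonal on $A$, and by (7) their continuations become orthogonal as $n\to\infty$. Therefore

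$$\lim_{N\to\infty}S(A)=H(\xi_\ell).$$

Let $\eta_0=\xi_0,\eta_1,\dots$ be the memory states after successive moves. They form a random walk with independent uniform steps in $\mathcal S^d$. Given this walk, the waiting times $\tau_i\ge1$ are independent and geometric, with means $1/\lambda(\eta_i)$. Let $J_\ell$ be the number of moves on $A$. Then $\xi_\ell=\eta_{J_\ell}$, and $J_\ell\ge k$ exactly when $\tau_0+\dots+\tau_{k-1}\le\ell$. Write $\mathbb P_\nu$ and $\mathbb E_\nu$ when $\xi_0$ is also drawn from the invariant measure $\nu$.

*Upper bound.* Let $B=\{\lambda\le1/\ell\}$ and $f=1-\frac14\mathbf 1_B$. On $B$, the waiting time exceeds $\ell$ with probability at least $1/4$. Let $Q$ be the averaging operator of the walk on functions of the $d$ Bloch vectors, and let $M_f$ be multiplication by $f$. Then

$$\mathbb P_\nu(J_\ell\ge k)\le\mathbb E_\nu\prod_{i<k}f(\eta_i)\le\|QM_f\|^k.$$

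The operator $Q$ is a tensor power of the operator in [17], so it obeys the same bound on mean-zero functions. Thus

$$\|Qu\|^2\le\tfrac59\|u\|^2+\tfrac49\Big|\int u\,d\nu\Big|^2.$$

We have $\|fu\|\le\|u\|$, and Cauchy–Schwarz gives $|\int fu\,d\nu|^2\le(1-\nu(B)/4)\|u\|^2$. Hence $\|QM_f\|^2\le1-\nu(B)/9$. Summing over $k$ and using (11), we obtain $\mathbb E_\nu J_\ell=O(\ell^\alpha)$.

Apply Markov's inequality and the Borel–Cantelli lemma along powers of two. Since $J_\ell$ is monotone, almost every $\xi_0$ satisfies $\mathbb EJ_\ell\le\ell^{\alpha+o(1)}$. The state $\xi_\ell$ is determined by $J_\ell$ and the letters of the moves, so

$$H(\xi_\ell)\le\log(\ell+1)+d\log6\cdot\mathbb EJ_\ell\le\ell^{\alpha+o(1)}.$$

*Lower bound.* Fix $0<\beta'<\beta<\alpha$ and put $k=\lceil\ell^{\beta'}\rceil$. By Jensen's inequality and (11),

$$\mathbb E_\nu\tau_i^\beta\le\int\lambda^{-\beta}d\nu<\infty.$$

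Since $(\sum_i\tau_i)^\beta\le\sum_i\tau_i^\beta$, it follows that $\mathbb P_\nu(J_\ell<k)=O(\ell^{\beta'-\beta})$. We again apply Markov's inequality and Borel–Cantelli along powers of two. By monotonicity, for almost every $\xi_0$ and all large $\ell$, the event $\mathcal E=\{J_\ell\ge(\ell/2)^{\beta'}\}$ has probability at least $1/2$.

The group generated by $\mathcal S^d$ acts freely on $X$ and maps onto a non-abelian free group, so (10) applies to it. For every $\eta\in X$,

$$\mathbb P(\xi_\ell=\eta\mid\mathcal E)\le2\sum_{i\ge(\ell/2)^{\beta'}}\mathbb P(\eta_i=\eta)\le\frac{2C'}{1-\theta}\,\theta^{(\ell/2)^{\beta'}}.$$

Consequently $H(\xi_\ell)\ge\mathbb P(\mathcal E)\,H(\xi_\ell\mid\mathcal E)=\Omega(\ell^{\beta'})$. Letting $\beta'$ increase to $\alpha$ along a sequence completes the proof. □
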